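\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\Sn}{\mathcal S_n}

\begin{document}

\title{Universal Tightness of Fast Rate\\ Information-theoretic Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast rate information-theoretic bounds control the excess risk of a learning algorithm by its empirical excess risk plus the information per sample that it retains. They are known to have the correct order in particular models, or under prior mass and entropy conditions. We show that under the log-loss no such condition is needed. Given any density estimator that uses fewer than $n$ samples and has excess risk $\epsilon(\mu)$, there is an algorithm on $n$ samples for which these two terms add up to $O(\epsilon(\mu))$, simultaneously for all data densities $\mu$. The bound of Wu, Manton, Aickelin and Zhu therefore attains the minimax rate in every well-specified model that satisfies their central condition. We also determine the accuracy that is compatible with little memorization. If $b_n$ is the Bayes learning curve, then excess risk $b_n+n(b_{n-1}-b_n)$ is always attainable while memorizing at most $nb_{n-1}$ nats. Any smaller multiple of this risk can require exponentially more memorization. An explicit construction from synthetic labels extends the tightness result to arbitrary regression and classification algorithms, given unlabeled data and a known noise model. Finally, the loss must match the model: in a misspecified quadratic Gaussian problem of dimension $d$, the bound exceeds the minimax risk by a factor of order at least $d^{1/3}$ for every algorithm.
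\end{abstract}

\section{Introduction}

Information-theoretic generalization bounds charge a learning algorithm for what its output $W$ reveals about the training set $\Sn=(Z_1,\dots,Z_n)$ \cite{russo,xu}, or about the individual samples \cite{bu}. Wu, Manton, Aickelin and Zhu \cite{wu} proved that under an $(\eta,c)$-central condition the excess risk $\mathcal R$ and its empirical version $\hat{\mathcal R}$ satisfy
\begin{equation}
\E[\mathcal R(W)]\le\frac1c\,\E[\hat{\mathcal R}(W,\Sn)]+\frac1{c\eta n}\sum_{i=1}^nI(W;Z_i).\label{eq:wu}
\end{equation}
They verified that \eqref{eq:wu} has the correct order for Gaussian mean estimation and linear regression. The question behind these examples is whether tightness is a general feature of information-theoretic bounds.

For a prescribed algorithm it is not. The median of an odd number of continuous observations already has $I(W;Z_i)=\infty$. The substantive question is whether accurate learning is always possible \emph{with} a tight bound. This amounts to asking whether a problem that can be learned to excess risk $\epsilon$ from $n$ samples can be learned about as well while retaining only $O(n\epsilon)$ nats. We show that the answer is yes for well-specified models. Our contributions are the following.
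\begin{itemize}
\item Under the log-loss, every estimator with excess risk $\epsilon(\mu)$ can be replaced, using one more sample, by an algorithm for which the right side of \eqref{eq:wu} is at most $\epsilon(\mu)/(c\eta)$. With twice the samples, it can be replaced by one with excess risk at most $3\epsilon(\mu)$ and $I(W;\Sn)\le3n\epsilon(\mu)$. Both statements hold at every density $\mu$, with no assumption on the estimator (Theorem~\ref{thm:main}).
\item For every prior, memorizing $nb_{n-1}$ nats suffices to reach excess risk $b_n+n(b_{n-1}-b_n)$, where $b_n$ is the optimal excess risk (Theorem~\ref{thm:bayes}). This risk level is a sharp threshold, and the information bound is optimal within a factor $2\log2$ (Theorem~\ref{thm:lower}).
\item In supervised learning with an unknown input distribution, retraining a given algorithm on suitably drawn synthetic labels makes \eqref{eq:wu} at most a constant times the excess risk of that algorithm (Theorem~\ref{thm:sup}).
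\item If the loss does not match the model, tightness can fail for all algorithms, even in the quadratic Gaussian problem (Theorem~\ref{thm:mis}).
\end{itemize}

\subsection{Related Works}

Bounds that are linear in the mutual information go back to Zhang \cite{zhang} and Catoni \cite{catoni}. These works, and later \cite{gm,ka}, derive rates from conditions on a prior or on the size of the model. For the quadratic Gaussian problem an exactly tight bound is known \cite{zhou}. Our only hypothesis is that some estimator performs well. In the other direction, distribution-free learning of thresholds \cite{bassily,lm} and stochastic convex optimization \cite{livni} force large information. Theorem~\ref{thm:mis} differs from these results because $(\eta,c)$ may adapt to the algorithm and the distribution, so a large information term alone does not rule out tightness.

The quantity $I(W;\Sn)$ at a fixed distribution is also a standard measure of memorization. Building on Feldman's long-tail model \cite{feldman}, the works \cite{brown,fkl,nss} prove lower bounds on it for particular problems, in several cases with matching algorithms. We are not aware of an earlier upper bound in terms of the learning curve that holds for all models. Our lower bound construction uses the singleton mechanism of \cite{feldman,brown} and a strong data processing argument as in \cite{fkl}.

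The closest general reduction is due to Afzali et al.\ \cite{afzali}, who use synthetic data to show that every learnable distribution class is privately learnable. They treat total variation error and differential privacy. Their reduction composes the sample complexity with itself, so it does not preserve rates. For posterior sampling, the identity of Aminian et al.\ \cite{aminian} bounds the information by $n$ times the generalization error of the sampler. That error can be infinite when the optimal risk is small.

Several of our tools are classical. Lemma~\ref{lem:han} is a form of Han's inequality \cite{han}, whose leave-one-out case underlies the stability analyses of \cite{raginsky,fs}. Lemma~\ref{lem:minimax} is a Wald-type minimax argument, a method applied to information complexity in \cite{ny}. Training a PAC-Bayes prior on part of the data was proposed in \cite{amb}.

\section{Problem Formulation}

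All spaces are standard Borel and logarithms are natural. The samples $Z_1,Z_2,\dots$ are i.i.d.\ from a distribution $\mu$ on $\mathcal Z$. An algorithm $\A$ is a Markov kernel from $\Sn$ to a hypothesis $W$. Given a loss $\ell$ with risk minimizer $w^*$, put $r(w,z)=\ell(w,z)-\ell(w^*,z)$ and $\mathcal R(w)=\E_{Z\sim\mu}r(w,Z)$. We write
\[
R_\mu=\E[\mathcal R(W)],\qquad \hat R_\mu=\frac1n\sum_{i=1}^n\E[r(W,Z_i)],\qquad I_\mu=I(W;\Sn),\qquad \bar I_\mu=\frac1n\sum_{i=1}^nI(W;Z_i),
\]
and add the argument $\A$ when needed. The expected generalization error is $R_\mu-\hat R_\mu$. Independence of the samples gives $\bar I_\mu\le I_\mu/n$.

In \emph{density estimation}, we fix a $\sigma$-finite measure $\nu$ and let $\mathcal D$ be the set of all probability densities with respect to it. We identify a density with its distribution. Both $\mu$ and $W$ lie in $\mathcal D$, and $\ell(w,z)=-\log w(z)$. Thus $r(w,z)=\log(\mu(z)/w(z))$ and $\mathcal R(w)=D(\mu\|w)$. We write $H^2(\mu,w)=\int(\sqrt\mu-\sqrt w)^2d\nu$.

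For a prior $\Pi$ on $\mathcal D$, let $\Theta\sim\Pi$ be the random density that generates the data. A subscript $\Pi$ denotes the average over $\mu\sim\Pi$, so that $I_\Pi=I(W;\Sn\mid\Theta)$. Let $q_{\mathcal S_k}=\E[\Theta\mid\mathcal S_k]$ be the predictive density. The \emph{learning curve} is
\[
b_k=\E D(\Theta\|q_{\mathcal S_k})=I(\Theta;Z_{k+1}\mid\mathcal S_k).
\]
It is nonincreasing, and $b_k$ is the least value of $R_\Pi$ among algorithms that use $k$ samples \cite{mer}.

\section{Tightness under the Log-Loss}

\subsection{Existing Bounds}

For $\eta>0$ and $0<c\le1$, the \emph{$(\eta,c)$-central condition} holds for $\A$ at $\mu$ if $R_\mu<\infty$ and
\[
\log\E_{P_W\otimes\mu}\big[e^{-\eta r(W,Z)}\big]\le-c\eta R_\mu .
\]
Define $B_{\mu,\eta}=\hat R_\mu+\bar I_\mu/\eta$, with the value $\infty$ if $\bar I_\mu=\infty$. The right side of \eqref{eq:wu} is $B_{\mu,\eta}/c$.

\begin{theorem}[{\cite[Theorem 4 and its proof]{wu}}]\label{thm:wu}
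For every algorithm, $-\frac1\eta\log\E_{P_W\otimes\mu}[e^{-\eta r(W,Z)}]\le B_{\mu,\eta}$. Under the $(\eta,c)$-central condition, $R_\mu\le B_{\mu,\eta}/c$.
\end{theorem}

The rest of this section concerns the log-loss. There the choices $\eta=1$ and $\eta=1/2$ give, without any condition,
\begin{equation}
\hat R_\mu+\bar I_\mu\ge0,\qquad \E H^2(\mu,W)\le B_{\mu,1/2}.\label{eq:free}
\end{equation}

\subsection{Tight Bounds from an Arbitrary Estimator}

\begin{theorem}[Universal Tightness]\label{thm:main}
Let $\A_0$ be any density estimator that uses $m<n$ samples, and let $\epsilon(\mu)=R_\mu(\A_0)$.
\begin{enumerate}
\item[(a)] For every $\eta\in(0,1)$ there is an algorithm on $n$ samples such that, for all $\mu\in\mathcal D$,
\begin{equation}
B_{\mu,\eta}\le\hat R_\mu+\frac{I_\mu}{\eta n}\le\frac{\epsilon(\mu)}\eta,\qquad I_\mu\le\frac{n\,\epsilon(\mu)}{1-\eta}.\label{eq:maina}
\end{equation}
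If $\mathcal K\subseteq\mathcal D$ is weakly compact in $L^1(\nu)$, some algorithm with values in $\mathcal K$ satisfies \eqref{eq:maina} for all $\mu\in\mathcal K$.
\item[(b)] For every $\gamma>0$ there is an algorithm on $n$ samples such that, for all $\mu\in\mathcal D$,
\begin{equation}
R_\mu+\frac\gamma nI_\mu\le\Big(\frac n{n-m}+\gamma\Big)\epsilon(\mu).\label{eq:mainb}
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The algorithms do not depend on $\mu$, so they inherit any adaptivity of $\A_0$. By \eqref{eq:free}, part (a) places $B_{\mu,1/2}$ between the Hellinger risk of the new algorithm and twice the excess risk of the old one. Part (b) controls the excess risk itself, although the loss is unbounded and no central condition is assumed. With $n=2m$ and $\gamma=1$ it reads $R_\mu+I_\mu/n\le3\epsilon(\mu)$.

For a model $\mathcal P\subseteq\mathcal D$, let $\epsilon_n^*=\inf_\A\sup_{\mu\in\mathcal P}R_\mu$ be the minimax risk. Whenever the algorithm of part (a) satisfies the central condition, a nearly minimax $\A_0$ makes the bound \eqref{eq:wu} at most $\epsilon^*_{n-1}/(c\eta)$, up to an arbitrarily small slack. For bounded likelihood ratios the condition is automatic, and almost no accuracy has to be given up.

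\begin{corollary}\label{cor:bounded}
Suppose $\mu\le e^K\mu'$ for all $\mu,\mu'\in\mathcal P$. Let $\mathcal K$ be the closed convex hull of $\mathcal P$ in $L^1(\nu)$, and let $c=1/(2+K)$.
\begin{enumerate}
\item[(a)] Every algorithm with values in $\mathcal K$ satisfies the $(1/2,c)$-central condition on $\mathcal P$. Over these algorithms,
\[
\epsilon_n^*\le\inf_\A\sup_{\mu\in\mathcal P}\frac{B_{\mu,1/2}}c\le2(2+K)\,\epsilon^*_{n-1}.
\]
\item[(b)] Let $\A_0$ use $n$ samples, and let $0<\delta\le1$. Some algorithm on $n$ samples with values in $\mathcal K$ satisfies, for all $\mu\in\mathcal P$,
\[
R_\mu\le(1+\delta)R_\mu(\A_0),\qquad \max\{B_{\mu,1/2},\,I_\mu/n\}\le40e^{3K}\delta^{-2}R_\mu(\A_0).
\]
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:bounded}.

\subsection{Justification through Posterior Sampling}

Theorem~\ref{thm:main} rests on a Bayesian statement. Let $\Theta'$ be a draw from the posterior, conditionally independent of everything else given $\Sn$. Consider the two algorithms
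\[
W^\circ=\Theta',\qquad W^\bullet=\E[q_{\Sn}\mid\Theta'].
\]
The second draws $\Theta'$, discards the data, and averages the predictive density over synthetic data sets generated from $\Theta'$. Both are analyzed with the following inequality, in which $Z_J=(Z_i)_{i\in J}$.

\begin{lemma}\label{lem:han}
Let $\Xi-\Sn-V$ be a Markov chain, and let $Z_1,\dots,Z_n$ be independent given $\Xi$. For $0\le m<n$,
\[
I(V;\Sn\mid\Xi)\le\frac n{n-m}\binom nm^{-1}\sum_{|J|=m}I(V;\Sn\mid Z_J).
\]
\end{lemma}

The samples are independent given $\Theta$, and they are also independent given $\Theta'$. The first fact lets Lemma~\ref{lem:han} bound the memorization. The second lets it bound the predictive information that is lost when $\Sn$ is replaced by $\Theta'$.

\begin{theorem}[Memorization and the Learning Curve]\label{thm:bayes}
Let $\Pi$ be any prior, and let $m<n$ with $b_m<\infty$. Then $I(\Theta';\Sn\mid\Theta)\le nb_{n-1}$, so both algorithms have $I_\Pi\le nb_{n-1}$. Moreover,
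\[
\hat R_\Pi(W^\circ)=0,\qquad R_\Pi(W^\bullet)\le b_n+\frac n{n-m}(b_m-b_n).
\]
In particular, $R_\Pi(W^\bullet)\le\tau_n:=b_n+n(b_{n-1}-b_n)$.
\end{theorem}

Both results are proved in Appendix~\ref{app:bayes}. The number $\tau_n$ is the intercept of the discrete tangent to the learning curve at $n$. For a power law $b_k\propto k^{-\alpha}$ it equals $(1+\alpha+o(1))b_n$. Together with \eqref{eq:free}, the theorem also gives a two-sided estimate for posterior sampling:
\[
\tfrac12\E H^2(\Theta,\Theta')\le\bar I_\Pi(W^\circ)\le b_{n-1}.
\]

\begin{example}
Let $Z_i\sim\mathcal N(\theta,1)$, in the limit of a flat prior. Then $b_k=\frac12\log(1+1/k)$ and $\tau_n=1/n+O(n^{-2})$. The posterior draw $\theta'$ is the sample mean plus $\mathcal N(0,1/n)$ noise, and it memorizes $\frac12\log2$ nats. The density $W^\bullet=\mathcal N(\theta',1+2/n)$ has excess risk $\frac12\log(1+2/n)$, which matches $\tau_n$ to first order. For $W^\circ$ we have $R_\mu=1/n$ and $B_{\mu,1/2}=-\log(1-\frac1{2n})$, and the central condition holds with $c=n\log(1+\frac1{2n})$. So \eqref{eq:wu} is asymptotically an equality.
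\end{example}

\subsection{Matching Lower Bounds}

The gap between $b_n$ and $\tau_n$ cannot be removed.

\begin{theorem}[Sharpness]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $(a_x)$ be a finite probability vector with at least two positive entries, and let $u_j=\sum_xa_x(1-a_x)^j$. Fix $n\ge1$ and $\delta\in(0,1)$. There is $s>0$ such that, for every large integer $N$, some prior on a finite alphabet satisfies $|b_j-u_j\log N|\le\delta\log N$ for all $j$, and every algorithm on $n$ samples satisfies
\[
R_\Pi\le(1-\delta)\tau_n\quad\Longrightarrow\quad\bar I_\Pi\ge N^s .
\]
\item[(b)] There are priors, one for each $n\ge2$, under which every algorithm with $R_\Pi\le nb_n$ has
\[
I_\Pi\ge\Big(\frac1{2\log2}-o(1)\Big)nb_{n-1}\qquad(n\to\infty).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In part (a), excess risk $\tau_n$ costs $O(\log N)$ nats by Theorem~\ref{thm:bayes}, while excess risk $(1-\delta)\tau_n$ costs $N^{\Omega(1)}$ nats. For $a=(\frac12,\frac12)$ and small $\delta$, the ratio $\tau_n/b_n$ is close to $n+1$. Hence \eqref{eq:mainb} cannot hold for $m=n$ with any absolute constant. Part (b) shows that the bound $nb_{n-1}$ is nearly optimal even when a large loss of accuracy is allowed.

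\section{Extension to Supervised Learning}

Theorem~\ref{thm:main} is an existence result, and its benchmark is the risk of estimating the whole data distribution. We now give an explicit algorithm whose benchmark involves only the labels. Let $Z=(X,Y)$, let $\ell\ge0$ be any loss, and attach to each hypothesis $w$ a conditional label density $q_w(y|x)$.

\begin{definition}
A distribution $\mu$ is \emph{$\kappa$-matched} if $\E\,\ell(w^*,Z)<\infty$ and, for every hypothesis $w$,
\[
\E_XD\big(\mu_{Y|X}\,\|\,q_w(\cdot|X)\big)\le\kappa\,\mathcal R(w).
\]
\end{definition}

Let $\A_0$ be any algorithm on $m$ samples, and let $n=2m$. The new algorithm also receives unlabeled inputs $X'_1,\dots,X'_m$, drawn i.i.d.\ from $\mu_X$ independently of $\Sn$. It proceeds as follows.
\begin{enumerate}
\item Run $\A_0$ on the two halves $S^{(1)},S^{(2)}$ of $\Sn$ to obtain $W_1,W_2$.
\item For each label vector $t=(t_1,\dots,t_m)$, put $q_j(t)=\prod_iq_{W_j}(t_i|X'_i)$, and let $w_t$ be the output of $\A_0$ on $(X'_i,t_i)_{i\le m}$.
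\item Output $W=w_T$, where $T$ is drawn from
\begin{equation}
\rho(t)\propto\sqrt{q_1(t)q_2(t)}\,\exp\Big(-\frac\eta2\sum_{i=1}^n\ell(w_t,Z_i)\Big).\label{eq:rho}
\end{equation}
\end{enumerate}

\begin{theorem}[Tightness by Synthetic Labels]\label{thm:sup}
For every $\eta>0$ and every $\kappa$-matched $\mu$ with $R_\mu(\A_0)<\infty$, this algorithm satisfies
\[
B_{\mu,\eta}\le\hat R_\mu+\frac{I_\mu}{\eta n}\le\Big(1+\frac\kappa\eta\Big)R_\mu(\A_0).
\]
\end{theorem}

The proof is in Appendix~\ref{app:sup}. A PAC-Bayes prior trained on one half of the data controls only the information about the other half. Staying close to two independent priors controls the information about all of $\Sn$.

The unlabeled inputs act as internal randomness. Information about them is not counted, and Theorem~\ref{thm:wu} does not require it to be. Some access to $\mu_X$ is necessary, since without it even thresholds cannot be learned with bounded $I_\mu$ \cite{bassily,lm}.

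\section{Examples}

\subsection{Regression with an Arbitrary Algorithm}

Let $Y=f(X)+\mathcal N(0,\sigma^2)$ with the squared loss, and let the hypotheses be functions with values in $[0,M]$, including $f$. With $q_w(\cdot|x)=\mathcal N(w(x),\sigma^2)$, every such $\mu$ is $\kappa$-matched for $\kappa=1/(2\sigma^2)$. Take $\eta=\kappa/2$ and $\Delta=w(X)-f(X)$. Then
\[
\E[e^{-\eta r(w,Z)}\mid X]=e^{-\Delta^2/(8\sigma^2)}\le1-\frac{\Delta^2}{8\sigma^2+M^2},
\]
so the central condition holds with $c=4\sigma^2/(8\sigma^2+M^2)$. Theorems~\ref{thm:wu} and~\ref{thm:sup} give
\[
R_\mu\le\frac{B_{\mu,\eta}}c\le\Big(6+\frac{3M^2}{4\sigma^2}\Big)R_\mu(\A_0).
\]
This holds for every $f$, every input distribution and every $\A_0$, including clipped interpolating predictors.

\subsection{Classification with Label Noise}

Let $Y$ be the label $w^*(X)$ flipped with probability $\xi\in(0,\frac12)$, and use the zero-one loss. Let $q_w$ flip $w(x)$ with the same probability. Then $\kappa=\log\frac{1-\xi}\xi$, and $\mathcal R(w)=(1-2\xi)\mathbb P(w(X)\ne w^*(X))$. For $\eta=\kappa/2$,
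\[
\E\,e^{-\eta r(w,Z)}=1-\big(1-2\sqrt{\xi(1-\xi)}\big)\,\mathbb P(w(X)\ne w^*(X)).
\]
The central condition thus holds with a constant $c$ that depends only on $\xi$, and the bound \eqref{eq:wu} is at most $3R_\mu(\A_0)/c$.

\subsection{An Example Where No Algorithm Has a Tight Bound}

Let $\mu=\mathcal N(\theta,\Sigma)$ on $\mathbb R^{1+d}$ with $\Sigma=\operatorname{diag}(1,1/d,\dots,1/d)$, and let $\ell(w,z)=\|w-z\|^2$. This is the log-loss of a Gaussian model with the wrong covariance. The sample mean has excess risk $2/n$, and a direct calculation shows that it satisfies the $(\frac14,\frac25)$-central condition.

\begin{theorem}[Failure under Misspecification]\label{thm:mis}
For all $n,d\ge1$ and every algorithm,
\[
\sup_\theta\ \inf_{(\eta,c)}\ \frac{B_{\mu,\eta}}c\ \ge\ \frac{d^{1/3}-1}n,
\]
where the infimum is over all pairs for which the central condition holds for that algorithm at $\theta$.
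\end{theorem}

The proof is in Appendix~\ref{app:mis}.

\section{Conclusion}

Under the log-loss, accuracy $\epsilon$ from $n$ samples implies comparable accuracy from $2n$ samples with $O(n\epsilon)$ nats of memorization. This is why fast rate information-theoretic bounds can be tight in well-specified models, and the mechanism does not survive misspecification. Our results modify the given algorithm and do not estimate the information of empirical risk minimization itself. We also make no claim of computational efficiency. Sampling efficiently from \eqref{eq:rho}, and finding an explicit algorithm that achieves \eqref{eq:mainb}, remain open.

\appendices

\section{Proofs of Lemma~\ref{lem:han} and Theorem~\ref{thm:bayes}}\label{app:bayes}

\begin{proof}[Proof of Lemma~\ref{lem:han}]
Let $d_i=I(V;Z_i\mid\mathcal S_{i-1},\Xi)$, so that $\sum_id_i=I(V;\Sn\mid\Xi)$. For every $J$, the Markov property and the chain rule give
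\[
I(V;\Sn\mid Z_J)=I(V;\Sn,\Xi\mid Z_J)\ge I(V;\Sn\mid Z_J,\Xi)=\sum_{i\notin J}I(V;Z_i\mid\mathcal S_{i-1},Z_J,\Xi).
\]
By conditional independence, the $i$th term equals $I(V,\mathcal S_{i-1},Z_J;Z_i\mid\Xi)$. This is at least $I(V,\mathcal S_{i-1};Z_i\mid\Xi)=d_i$. Now average over $J$. Each index lies outside $J$ for a fraction $(n-m)/n$ of the sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
The pairs $(\Theta,\Sn)$ and $(\Theta',\Sn)$ have the same law. Let $S^{-i}$ be $\Sn$ without $Z_i$. Lemma~\ref{lem:han} with $\Xi=\Theta$, $V=\Theta'$ and subsets of size $n-1$ gives
\[
I(\Theta';\Sn\mid\Theta)\le\sum_{i=1}^nI(\Theta';Z_i\mid S^{-i})=\sum_{i=1}^nI(\Theta;Z_i\mid S^{-i})=nb_{n-1}.
\]
Both algorithms are functions of $\Theta'$, so the same bound holds for them. Next,
\[
r(W^\circ,Z_i)=\log\frac{\Theta(Z_i)}{q_{S^{-i}}(Z_i)}-\log\frac{\Theta'(Z_i)}{q_{S^{-i}}(Z_i)}.
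\]
Each term is integrable with mean $b_{n-1}$. Hence $\hat R_\Pi(W^\circ)=0$.

For the risk, let $Z=Z_{n+1}$. Its density given $(\Theta,\Theta')$ is $\Theta$, and its density given $\Theta'$ is $W^\bullet$. Therefore
\[
R_\Pi(W^\bullet)=I(Z;\Theta\mid\Theta')\le I(Z;\Sn\mid\Theta')+I(Z;\Theta\mid\Sn,\Theta')=I(Z;\Sn\mid\Theta')+b_n .
\]
The samples are independent given $\Theta'$, and $\Theta'-\Sn-Z$ is a Markov chain. Lemma~\ref{lem:han} with $\Xi=\Theta'$ and $V=Z$, together with exchangeability, gives
\[
I(Z;\Sn\mid\Theta')\le\frac n{n-m}I(Z;\Sn\mid\mathcal S_m).
\]
Finally, $b_m=I(Z;\Theta,\Sn\mid\mathcal S_m)=I(Z;\Sn\mid\mathcal S_m)+b_n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The following lemma turns bounds on prior averages into pointwise bounds.

\begin{lemma}\label{lem:minimax}
Let $\alpha\ge0$ and $\gamma>\beta\ge0$. Under the log-loss put $\Phi_\mu=\alpha R_\mu+\beta\hat R_\mu+\gamma I_\mu/n$, where terms of weight zero are omitted and $\Phi_\mu=\infty$ if $I_\mu=\infty$. Let $\mathcal P\subseteq\mathcal D$ and $g:\mathcal P\to[0,\infty)$. Suppose that for every finitely supported prior $\Pi$ on $\mathcal P$, some algorithm has $\Phi_\Pi\le\E_\Pi g$. Then a single algorithm has $\Phi_\mu\le g(\mu)$ for all $\mu\in\mathcal P$. If the former algorithms take values in a weakly compact set $\mathcal K\subseteq\mathcal D$, the latter can be chosen to do so too.
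\end{lemma}

\begin{proof}
\emph{Step 1: a compact set of algorithms.} Replace $\nu$ by an equivalent probability measure, which does not change $r$. Give $\mathcal Z$ a compact metric topology that generates its $\sigma$-algebra. Let $\mathcal M$ be the compact metrizable space of probability measures on $\mathcal Z$. For the last assertion take $\mathcal M=\mathcal K$ instead, which is also compact for weak convergence of measures.

Let $\mathcal G$ be the set of laws $\Gamma$ on $\mathcal Z^n\times\mathcal M$ with first marginal $\nu^n$. It is convex and weakly compact, and its elements disintegrate into algorithms with values in $\mathcal M$. Under $\mu$, the joint law of $(\Sn,W)$ is
\[
\Gamma_\mu(dz^n,dw)=\prod_i\mu(z_i)\,\Gamma(dz^n,dw).
\]
The map $\Gamma\mapsto\Gamma_\mu$ is affine. It is continuous because $\prod_i\mu(z_i)$ is an $L^1(\nu^n)$ limit of continuous functions and the first marginal of $\Gamma$ is fixed.

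\emph{Step 2: convexity and semicontinuity.} Let $P_W$ be the second marginal of $\Gamma_\mu$, and define
\[
R_\mu=\int D(\mu\|w)\,P_W(dw),\qquad I_\mu=D(\Gamma_\mu\|\mu^n\otimes P_W),\qquad C_\mu=D\big(\Gamma_\mu\,\|\,w^{\otimes n}(dz^n)P_W(dw)\big).
\]
Both reference measures are affine and continuous in $\Gamma$. Relative entropy is jointly convex and lower semicontinuous. Hence all three functionals are nonnegative, convex and lower semicontinuous on $\mathcal G$, and so is
\[
F_\mu=\alpha R_\mu+\frac\beta nC_\mu+\frac{\gamma-\beta}nI_\mu .
\]

For $w\in\mathcal M$, let $w_{\rm ac}$ be a jointly measurable density of its absolutely continuous part, and use it to define $r(w,z)$. Suppose $I_\mu<\infty$, and let $h=d\Gamma_\mu/d(\mu^n\otimes P_W)$. Then $\log h$ is $\Gamma_\mu$-integrable. The negative part $r^-(W,Z_i)$ is integrable as well, by the Donsker--Varadhan inequality and $\E_{P_W\otimes\mu}e^{r^-}\le2$. The law of $\Sn$ given $W$ is absolutely continuous with respect to $\nu^n$, so
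\[
C_\mu=\E\log\Big(h(\Sn,W)\prod_i\frac{\mu(Z_i)}{W_{\rm ac}(Z_i)}\Big)=I_\mu+n\hat R_\mu .
\]
Thus $F_\mu=\Phi_\mu$. If $I_\mu=\infty$, both are infinite.

\emph{Step 3: separation.} Fix $\mu_1,\dots,\mu_k\in\mathcal P$, and let $v=(g(\mu_j))_j$. The set
\[
\mathcal U=\{u\in\mathbb R^k:\text{some }\Gamma\in\mathcal G\text{ has }F_{\mu_j}(\Gamma)\le u_j\text{ for all }j\}
\]
is closed, convex, upward closed and contained in $[0,\infty)^k$. It is nonempty by the hypothesis for the uniform prior. If $v\notin\mathcal U$, there is a probability vector $\pi$ with $\inf_{u\in\mathcal U}\langle\pi,u\rangle>\langle\pi,v\rangle$. Since $\mathcal U\subseteq[0,\infty)^k$, this strict inequality survives mixing $\pi$ with a small amount of the uniform vector. We may therefore assume that $\pi$ has full support. The algorithm supplied for the prior $\pi$ then has all $F_{\mu_j}$ finite. It gives a point $u\in\mathcal U$ with $\langle\pi,u\rangle\le\langle\pi,v\rangle$, a contradiction.

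So the closed sets $\{\Gamma:F_\mu(\Gamma)\le g(\mu)\}$ have the finite intersection property, and some $\Gamma$ lies in all of them. Finally, replace its output $w$ by the density $w_{\rm ac}+1-\int w_{\rm ac}\,d\nu$. This increases neither the loss nor the information, and it leaves elements of $\mathcal D$ unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal P=\{\mu:\epsilon(\mu)<\infty\}$. There is nothing to prove outside $\mathcal P$. Every finitely supported prior on $\mathcal P$ has $b_{n-1}\le b_m\le\E_\Pi\epsilon$.

For (a), Theorem~\ref{thm:bayes} shows that $W^\circ$ has $\eta\hat R_\Pi+I_\Pi/n\le\E_\Pi\epsilon$. Lemma~\ref{lem:minimax} gives one algorithm with $\eta\hat R_\mu+I_\mu/n\le\epsilon(\mu)$ on $\mathcal P$. The bound on $I_\mu$ follows from $\hat R_\mu\ge-I_\mu/n$. For the assertion about $\mathcal K$, use $\mathcal P\cap\mathcal K$ and note that $W^\circ$ lies in the support of the prior.

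For (b), $W^\bullet$ has $R_\Pi\le\frac n{n-m}b_m$ and $I_\Pi/n\le b_m$. Apply Lemma~\ref{lem:minimax} with $\alpha=1$ and $\beta=0$.
\end{proof}

\section{Proof of Corollary~\ref{cor:bounded}}\label{app:bounded}

\begin{proof}
The ratio bound extends to $\mathcal K$. This set is closed, convex and dominated by an integrable function, so it is weakly compact. We use the standard inequality $D(\mu\|w)\le(2+K)H^2(\mu,w)$, valid when $\mu\le e^Kw$ \cite{yb,gm}. It gives
\[
\log\E_{P_W\otimes\mu}e^{-r/2}=\log\big(1-\tfrac12\E H^2(\mu,W)\big)\le-\frac{R_\mu}{2(2+K)}.
\]
This is the central condition. The rest of (a) follows from Theorems~\ref{thm:wu} and~\ref{thm:main}(a).

For (b), fix a finitely supported prior. The posterior given $\Sn$ is at least $e^{-K}$ times the posterior given $\mathcal S_{n-1}$. Since $b_j$ is the expected minimum over $w$ of the posterior mean of $D(\Theta\|w)\ge0$, we get $b_{n-1}\le e^Kb_n$.

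Let $W$ be the average of $k$ posterior draws that are independent given $\Sn$. By Theorem~\ref{thm:bayes} and this conditional independence, $I_\Pi\le knb_{n-1}\le kne^Kb_n$. By convexity of the loss, $\hat R_\Pi\le0$. With $q=q_{\Sn}$,
\[
R_\Pi-b_n=\E D(q\|W)\le e^K\,\E\int\frac{(W-q)^2}q\,d\nu=\frac{e^K}k\,\E\int\frac{(\Theta-q)^2}q\,d\nu\le\frac{2e^{2K}}kb_n .
\]
The first inequality uses $D\le\chi^2$. The second uses $t\log t-t+1\ge(t-1)^2/(2e^K)$ on $[0,e^K]$.

Take $k=\lceil4e^{2K}/\delta\rceil$ and $\lambda=\delta/(4ke^K)$. Then $R_\Pi+\lambda(\hat R_\Pi+2I_\Pi/n)\le(1+\delta)b_n$. Lemma~\ref{lem:minimax} gives one algorithm with
\[
R_\mu+\lambda(\hat R_\mu+2I_\mu/n)\le(1+\delta)R_\mu(\A_0)\qquad\text{for all }\mu\in\mathcal P.
\]
By \eqref{eq:free}, the term in parentheses on the left is at least $\max\{B_{\mu,1/2},I_\mu/n\}\ge0$. Also $2/\lambda\le40e^{3K}/\delta^2$. Both claims follow.
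\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of (a)]
Put
\[
t=u_n+n(u_{n-1}-u_n)=\sum_xa_x\big[(1-a_x)^n+na_x(1-a_x)^{n-1}\big]\in(0,1].
\]
Let $s=\delta t/(4n)$ and $k=\lceil N^s\rceil$. The parameter $\Theta=(\Theta_x)$ has independent coordinates, uniform on $[N]$. A sample is $Z=(X,Y)$ with $X\sim a$. To generate $Y\in[N]^k$, draw a uniform vector and overwrite one uniformly chosen coordinate with $\Theta_X$.

Consider a fresh sample $(X,Y)$. Its value $Y$ leaves at most $k$ candidates for $\Theta_X$. If $X$ has not appeared before, $Y$ therefore carries between $\log(N/k)$ and $\log N$ nats about $\Theta$. Otherwise it carries at most $\log k$ nats. Hence
\begin{equation}
|b_j-u_j\log N|\le\log k,\qquad \tau_n\le t\log N+(2n-1)\log k.\label{eq:curve}
\end{equation}
For large $N$ we have $\log k\le\delta\log N$, which gives the first claim.

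Now take any algorithm. Since $W$ is a predictor of the fresh sample,
\[
R_\Pi\ge I(\Theta;Y\mid W,X,X^n),
\]
where $X^n=(X_1,\dots,X_n)$. Condition on a value of $X^n$ and on $X=x$. Under this conditioning, the corresponding term is nonnegative and equals
\[
I(\Theta_x;Y)-I(W;Y)\ge\log(N/k)-I(W;\Theta_x).
\]
If $x$ does not occur in $X^n$, then $I(W;\Theta_x)=0$.

Suppose $x$ occurs exactly once, at index $i$. Then $Y_i$ is uniform on $[N]^k$. The overwritten position $L$ is uniform and independent of $(Y_i,W)$, and $\Theta_x=Y_i(L)$. Thus
\[
I(W;\Theta_x)\le\frac1k\sum_{l=1}^kI(W;Y_i(l))\le\frac1kI(W;Y_i)=\frac1k\big[I(W;\Theta_x)+I(W;Y_i\mid\Theta_x)\big].
\]
The other coordinates of $\Theta$ are independent of $(Y_i,\Theta_x)$. It follows that $I(W;\Theta_x)\le I(W;Y_i\mid\Theta)/(k-1)$.

We now average over $X^n$ and $X$. The probability that $X$ occurs at most once in $X^n$ is $t$. Also $I(W;Y_i\mid\Theta,X^n)\le I(W;Z_i\mid\Theta)+nh$, where $h$ is the entropy of $a$. Therefore
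\[
R_\Pi\ge t\log(N/k)-\frac n{k-1}\big(\bar I_\Pi+nh\big).
\]
If $R_\Pi\le(1-\delta)\tau_n$, then \eqref{eq:curve} yields
\[
\frac n{k-1}\big(\bar I_\Pi+nh\big)\ge\delta t\log N-2n\log k\ge\frac{\delta t}2\log N-2n\log2 .
\]
The right side tends to infinity, so $\bar I_\Pi\ge k\ge N^s$ for large $N$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\Theta$ be a uniform bit. A sample equals $\Theta$ with probability $a=n^{-1/2}$, and is an erasure otherwise. Then $b_j=a(1-a)^j\log2$. Let $E$ indicate that all $n$ samples are erased. This event has probability $p=(1-a)^n\le e^{-\sqrt n}$ and is independent of $\Theta$.

Guess the bit to which $W$ gives more mass, and let $F$ indicate a wrong guess. If $F=1$, the chain rule for relative entropy shows that $\mathcal R(W)\ge a\log2$. So $R_\Pi\le nb_n$ implies $\mathbb P(F=1)\le np$. On the other hand, $\mathbb P(F=1\mid E=1)=1/2$. Hence
\[
I_\Pi\ge I(W,\Theta;E)\ge I(F;E)\ge p\,D(P_{F|E=1}\|P_F)\ge p\Big(\frac12\log\frac1{np}-\log2\Big)\ge\frac p2\big(\sqrt n-\log4n\big).
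\]
Comparing with $nb_{n-1}=p\sqrt n\log2/(1-a)$ finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:sup}}\label{app:sup}

\begin{proof}
Let $U$ consist of the unlabeled inputs and three independent random seeds, used for $W_1$, $W_2$ and the family $(w_t)$. It is independent of $\Sn$. Write $\epsilon=R_\mu(\A_0)$ and $L^*=\E\,\ell(w^*,Z)$. For a distribution $\pi$ on label vectors, put
\[
G(\pi)=\eta\,\E_{t\sim\pi}\sum_{i=1}^n\ell(w_t,Z_i)+D(\pi\|q_1)+D(\pi\|q_2).
\]
Let $\pi^*=\bigotimes_i\mu_{Y|X=X'_i}$. Under $\pi^*$, the synthetic data set is an i.i.d.\ sample from $\mu$, independent of $\Sn$. The first term of $G(\pi^*)$ therefore has mean $\eta n(L^*+\epsilon)$. Since $\mu$ is $\kappa$-matched, $\E D(\pi^*\|q_j)\le m\kappa\epsilon$. Thus
\[
\E G(\pi^*)\le\eta nL^*+n(\eta+\kappa)\epsilon .
\]

The normalizing constant $\zeta$ of \eqref{eq:rho} is at most $1$ by Cauchy--Schwarz. It is almost surely positive because $G(\pi^*)<\infty$. We have $G(\pi)=2D(\pi\|\rho)-2\log\zeta$, so $\rho$ minimizes $G$. Taking expectations in $G(\rho)\le G(\pi^*)$ gives
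\begin{equation}
\eta n\hat R_\mu+\E D(\rho\|q_1)+\E D(\rho\|q_2)\le n(\eta+\kappa)\epsilon.\label{eq:gibbs}
\end{equation}

By independence of $S^{(1)}$, $S^{(2)}$ and $U$,
\[
I_\mu\le I(T;\Sn\mid U)\le I(T;S^{(2)}\mid S^{(1)},U)+I(T;S^{(1)}\mid S^{(2)},U)\le\E D(\rho\|q_1)+\E D(\rho\|q_2).
\]
The last step holds because $q_j$ depends only on $(S^{(j)},U)$, and the conditional law of $T$ minimizes the expected divergence among such distributions. Substituting into \eqref{eq:gibbs} proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:mis}}\label{app:mis}

\begin{proof}
Suppose that, for some $M>0$ and every $\theta$, an admissible pair $(\eta,c)$ has $B_{\mu,\eta}/c\le M/n$. We show that $M\ge d^{1/3}-1$. Index the coordinates by $0,\dots,d$, and put $\Delta=W-\theta$.

\emph{Step 1: consequences of a small bound.} Theorem~\ref{thm:wu} gives $\E\|\Delta\|^2\le M/n$. If $\bar Z$ is the sample mean, then $\hat R_\mu\ge-\E\|\bar Z-\theta\|^2=-2/n$. Since $c\le1$, we get $\bar I_\mu\le\eta(M+2)/n$. The central condition implies
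\[
\E\exp\big(-\eta\|\Delta\|^2+2\eta^2\Delta^\top\Sigma\Delta\big)\le1 .
\]
By Jensen's inequality, $2\eta\,\E\Delta_0^2\le M/n$. Multiplying the two estimates eliminates $\eta$:
\begin{equation}
2n^2\,\bar I_\mu\,\E\Delta_0^2\le M(M+2).\label{eq:prod}
\end{equation}

\emph{Step 2: the Jacobian.} Put $\vartheta=\Sigma^{-1/2}\theta$, $V=\Sigma^{-1/2}\Delta$ and $\xi_i=\Sigma^{-1/2}(Z_i-\theta)$. Then $V_0=\Delta_0$ and $\E\|V\|^2\le dM/n$. The bias $f(\vartheta)=\E V$ is bounded. It is smooth because the samples are Gaussian and $W$ is square integrable. Differentiating under the integral gives
\[
A:=\mathrm{Id}+\nabla f=\E\Big[V\sum_i\xi_i^\top\Big]=\E[V\psi^\top],\qquad \psi=\sum_i\E[\xi_i\mid W].
\]
By Bessel's inequality, the rows of $A$ satisfy $\|A_{j\cdot}\|^2\le n\E V_j^2$. In particular, $\nabla f$ is bounded. A distribution with mean $x$ has divergence at least $\|x\|^2/2$ from the standard Gaussian. Hence $\E\|\E[\xi_i\mid W]\|^2\le2I(W;Z_i)$, and so $\E\|\psi\|^2\le2n^2\bar I_\mu$.

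Consider the sum of minors
\[
\Lambda=\sum_{j=1}^d(A_{00}A_{jj}-A_{0j}A_{j0})=\E\sum_{j=1}^dV_j\,(A_{00}\psi_j-A_{0j}\psi_0).
\]
Lagrange's identity gives $\sum_j(A_{00}\psi_j-A_{0j}\psi_0)^2\le\|A_{0\cdot}\|^2\|\psi\|^2$. By Cauchy--Schwarz and \eqref{eq:prod}, at every $\vartheta$,
\[
\Lambda^2\le\frac{dM}n\cdot n\E\Delta_0^2\cdot2n^2\bar I_\mu\le dM^2(M+2).
\]

\emph{Step 3: averaging.} Each minor equals one plus the divergence of a bounded vector field:
\[
A_{00}A_{jj}-A_{0j}A_{j0}=1+\partial_0\big(f_0+f_0\,\partial_jf_j\big)+\partial_j\big(f_j-f_0\,\partial_0f_j\big).
\]
The average of $\Lambda$ over $[-L,L]^{1+d}$ therefore tends to $d$ as $L\to\infty$. It follows that $d\le M^2(M+2)\le(M+1)^3$.
\end{proof}

\end{document}
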